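\documentclass[12pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Optimal designs for estimating the slope and higher derivatives of a polynomial regression with no intercept at an arbitrary point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, for every point $z$, the optimal design for estimating the slope at $z$ of a polynomial regression of degree $n$ with no intercept on $[0,a]$. The values of $z$ for which the solution was known cover a fraction of about $1/n$ of this interval. For all other values the optimal design has $n-1$ support points. They move monotonically along a single curve, which we give explicitly in terms of Chebyshev polynomials and theta functions. The same curve solves the problem for higher derivatives. These results follow from a characterization of optimal designs which holds on any compact design space and for heteroscedastic errors.
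\end{abstract}

AMS subject classification: 62K05

Keywords and phrases: polynomial regression, derivative estimation, $c$-optimal designs, Zolotarev polynomials

\section{Introduction}\label{sec1}

Suppose that observations follow the polynomial model through the origin
\begin{equation}\label{model}
Y_i=\theta^\top f(x_i)+\varepsilon_i,\qquad f(x)=(x,x^2,\dots,x^n)^\top,\qquad i=1,\dots,N,
\end{equation}
where $n\ge2$ and $\theta\in\R^n$ is unknown. The points $x_i$ are chosen from a compact set $\X\subset\R$ with at least $n$ nonzero elements. The errors are independent and centered with variances $\sigma^2/\lambda(x_i)$, where $\lambda$ is a known positive continuous function on $\X$. We look for approximate designs [see \cite{kiefer}] which minimize the variance of the best linear unbiased estimate of the derivative $\theta^\top f^{(k)}(z)$, for given $z\in\R$ and $1\le k\le n-1$.

For $k=1$, $\lambda\equiv1$ and $\X=[0,a]$, \cite{dms20} showed that the optimal design is supported at the $n$ extremal points of a transformed Chebyshev polynomial exactly when $z$ belongs to one of $n$ open intervals. Their theorem does not give the design in the $n-1$ gaps between these intervals. The interval $[-1,1]$ was studied by \cite{dms21}, where some values of $z$ also remain unsolved, and \cite{ms20} proposed a numerical method for the cases with no analytical solution. For Chebyshev systems, results on the number of support points and on their analytic dependence on the problem are due to \cite{dmp10} and \cite{dms11}.

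The gaps are the typical case. We shall see that they fill the interval $[0,a]$ up to a fraction of about $1/n$, and that for most $z$ the efficiency of the best design on the Chebyshev points tends to zero as $n\to\infty$. In this paper we find the optimal design on $[0,a]$ for all $z$ and all $k$. It is given by explicit formulas with one parameter, which is fixed by one scalar equation. For general $\X$ and $\lambda$ we show that all these design problems are still solved by a single one-parameter family of polynomials, although we have no closed form for the family in this generality.

Our approach goes back to \cite{markov}, who showed that a derivative at a given point of a polynomial bounded on an interval is maximized by a Chebyshev or a Zolotarev polynomial [see also \cite{gusev}, \cite{voron} and the survey of \cite{shadrin}]. That problem corresponds to the model with an intercept, for which optimal designs were studied by \cite{sahm} and \cite{dmp04}. The condition $f(0)=0$ changes the extremal family. On $[0,a]$ we need, besides the classical Zolotarev polynomials, those with two complex conjugate branch points [see \cite{lebedev}, and \cite{ggm} for a recent application to another problem]. On other design spaces the extremal polynomial need not alternate at all support points.

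Section \ref{sec2} contains the version of Elfving's theorem that we use. The general characterization is proved in Section \ref{sec3}. Section \ref{sec4} gives the explicit solution on $[0,a]$ and some examples.

\section{$c$-optimal designs}\label{sec2}

A design $\xi$ is a probability measure with positive weights $\omega_1,\dots,\omega_m$ at distinct points $t_1,\dots,t_m\in\X$. Its information matrix is
$$M(\xi)=\sum_{i=1}^m\omega_i\lambda(t_i)f(t_i)f^\top(t_i).$$
For $c\in\R^n\setminus\{0\}$ put $\Phi(\xi)=c^\top M^-(\xi)c$ if $c$ is in the range of $M(\xi)$, and $\Phi(\xi)=\infty$ otherwise. A design minimizing $\Phi$ is called $c$-optimal [see \cite{pukelsheim}, Chapter 2], and $\min\Phi/\Phi(\xi)$ is the efficiency of $\xi$. In Sections \ref{sec3} and \ref{sec4}, \emph{optimal} always refers to $c=f^{(k)}(z)$.

Let $\PP$ be the space of real polynomials of degree at most $n$ which vanish at $0$, with the norm $\|P\|=\max_{x\in\X}\sqrt{\lambda(x)}\,|P(x)|$. The points where this maximum is attained are the \emph{extremal points} of $P$. We use the theorem of \cite{elfving} in the following form.

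\begin{theorem}\label{elf}
Let $P=p^\top f$ have norm $1$. Assume that $c=\sum_{i=1}^m\beta_if(t_i)$, where $t_1,\dots,t_m$ are distinct extremal points of $P$ and the numbers $\beta_iP(t_i)$ are all positive or all negative. Then the design with weights proportional to $|\beta_i|/\sqrt{\lambda(t_i)}$ at the points $t_i$ is $c$-optimal, and $\min\Phi=(p^\top c)^2$. Every $c$-optimal design arises in this way from the same polynomial $P$.
\end{theorem}

We recall the reason. If $\xi$ is any design with $c=M(\xi)v$, then $c=\sum\beta_if(t_i)$ with $\beta_i=\omega_i\lambda(t_i)v^\top f(t_i)$, and
\begin{equation}\label{cs}
\Phi(\xi)=\sum_i\frac{\beta_i^2}{\omega_i\lambda(t_i)}\ge\Big(\sum_i\frac{|\beta_i|}{\sqrt{\lambda(t_i)}}\Big)^2\ge\Big(\sum_i\beta_iP(t_i)\Big)^2=(p^\top c)^2 .
\end{equation}
The conditions in the theorem are those for equality in \eqref{cs}. For the design described there one can take $v=(p^\top c)p$.

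\section{Optimal designs for estimating a derivative}\label{sec3}

For $P\in\PP$ let $\ell(P)$ be the coefficient of $x^n$, and put
$$\widetilde P(x)=\sign(x)\sqrt{\lambda(x)}\,P(x),\qquad x\in\X.$$
If $\|P\|=1$, we call $\bx=(x_1,\dots,x_{n-1})\in\X^{n-1}$ an \emph{alternant} of $P$ if
$$x_1<\dots<x_{n-1}\qquad\text{and}\qquad\widetilde P(x_i)=(-1)^{n-1-i},\quad i=1,\dots,n-1 .$$
Lemma \ref{zol} below provides the following polynomials, which depend neither on $z$ nor on $k$. The \emph{Chebyshev polynomial} $S$ is the unique element of $\PP$ of norm $1$ for which there are points $s_1<\dots<s_n$ in $\X$ with
\begin{equation}\label{cheb}
\widetilde S(s_i)=(-1)^{n-i},\qquad i=1,\dots,n.
\end{equation}
We fix one such vector $\bs=(s_1,\dots,s_n)$. For $-1\le\alpha\le1$, the \emph{Zolotarev polynomial} $Z_\alpha$ is the unique element of $\PP$ of norm $1$ which has an alternant and satisfies $\ell(Z_\alpha)=\alpha\ell(S)$.

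All vectors of points below have nonzero and strictly increasing components. Inequalities between vectors are componentwise, and $\bt^i$ is the vector $\bt$ with its $i$th component deleted. For $\bx=(x_1,\dots,x_{n-1})$ put
$$\Omega_{\bx}(t)=t\prod_{i=1}^{n-1}(t-x_i).$$
By Rolle's theorem $\Omega_{\bx}^{(k)}$ has $n-k$ simple real zeros $\zeta_1(\bx)<\dots<\zeta_{n-k}(\bx)$, which are continuous in $\bx$. We define the \emph{gaps}
\begin{equation}\label{gaps}
B_j=[\zeta_j(\bs^n),\zeta_j(\bs^1)],\qquad j=1,\dots,n-k.
\end{equation}
Finally, for $\bt=(t_1,\dots,t_m)$ with $m=n-1$ or $m=n$, let $\xi_{\bt}(z)$ be the design on the points $t_i$ with weights
\begin{equation}\label{weights}
\omega_i\propto\frac{|\bar L_i^{(k)}(z)|}{\sqrt{\lambda(t_i)}},\qquad\text{where}\quad
\bar L_i(x)=\frac{x\prod_{l\ne i}(x-t_l)}{t_i\prod_{l\ne i}(t_i-t_l)} .
\end{equation}

\begin{theorem}\label{main}
Let $1\le k\le n-1$ and $z\in\R$ in model \eqref{model}.
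\begin{itemize}
\item[(1)] If $z$ lies in none of the gaps, then $\xi_{\bs}(z)$ is optimal and $\min\Phi=S^{(k)}(z)^2$.
\item[(2)] If $z\in B_j$, there is an $\alpha\in[-1,1]$ for which one of the following holds:
\begin{itemize}
\item[(a)] $z=\zeta_j(\bx)$ for an alternant $\bx$ of $Z_\alpha$;
\item[(b)] $\zeta_j(\bx)<z<\zeta_j(\by)$ for two alternants $\bx,\by$ of $Z_\alpha$ which differ in exactly one component.
\end{itemize}
For any such choice let $\bt=\bx$ in case (a), and let $\bt$ consist of the $n$ points occurring in $\bx$ or $\by$ in case (b). Then $\xi_{\bt}(z)$ is optimal and $\min\Phi=Z_\alpha^{(k)}(z)^2$.
\end{itemize}
In all cases the weights \eqref{weights} are positive.
\end{theorem}

The proof rests on two lemmas. Together they also show that $\zeta_j$, evaluated at alternants of $Z_\alpha$, is nondecreasing in $\alpha$. Thus $\alpha$ can be located by bisection.

\begin{lemma}\label{zol}
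The polynomials $S$ and $Z_\alpha$ exist and are unique. We have $\ell(S)>0$, and every $P\in\PP$ of norm $1$ with an alternant is one of the $Z_\alpha$. If $\bx$ and $\by$ are alternants of $Z_\alpha$ and $Z_{\alpha'}$ with $\alpha<\alpha'$, then $\bx\le\by$. The set $G=\{(\alpha,\bx):\bx\text{ is an alternant of }Z_\alpha\}$ is compact.
\end{lemma}

\begin{proof}
Let $\|P\|=1$ and $m\in\{n-1,n\}$, and suppose that there are no points $t_1<\dots<t_m$ with $\widetilde P(t_i)=(-1)^{m-i}$. The extremal points of $P$ split into consecutive compact blocks on which $\widetilde P$ is alternately $1$ and $-1$. There are at most $m-1$ blocks, or there are $m$ blocks and the last one is negative. Choose one point between any two consecutive blocks, and one point to the right of $\X$ if the last block is positive. Add points to the left of $\X$ until there are $m-1$ points $y_l$ in all. Then $R(x)=x\prod_l(x-y_l)$ is monic of degree $m$, and $RP<0$ at all extremal points of $P$. Hence $\|P+\eta R\|\le1$ for small $\eta>0$.

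The case $m=n$ shows that a maximizer $S$ of $\ell$ on the unit ball satisfies \eqref{cheb}. Clearly $\ell(S)>0$ and $|\ell|\le\ell(S)$ on the unit ball. The case $m=n-1$ shows that a maximizer of the coefficient of $x^{n-1}$ on the nonempty compact set $\{P:\|P\|\le1,\ \ell(P)=\alpha\ell(S)\}$, which must have norm $1$, has an alternant. This proves existence.

For $D\in\PP$ and nonzero points $t_1<\dots<t_n$ of $\X$, interpolation gives
$$\ell(D)=\sum_{i=1}^n\frac{D(t_i)}{t_i\prod_{l\ne i}(t_i-t_l)} .$$
Therefore
\begin{equation}\label{dd}
(-1)^{n-i}\widetilde D(t_i)\ge0\ \text{ for all } i\quad\Longrightarrow\quad\ell(D)>0\ \text{ or }\ D=0 .
\end{equation}
If $P$ has norm $1$ and alternates as in \eqref{cheb} at some $n$ points, then \eqref{dd} applies to $D=P-S$ and gives $P=S$.

Now let $P\ne Q$ have norm $1$ and alternants $\bx$ and $\by$, respectively. If $y_i<x_i$ for some $i$, apply \eqref{dd} to $D=P-Q$ and the $n$ points $y_1,\dots,y_i,x_i,\dots,x_{n-1}$. This gives $\ell(P)>\ell(Q)$. So $\ell(P)\le\ell(Q)$ implies $\bx\le\by$. If $\ell(P)=\ell(Q)$, it follows that $\bx=\by$. Then $P-Q$ has degree less than $n$ and the $n$ zeros $0,x_1,\dots,x_{n-1}$, which is impossible. This proves uniqueness and monotonicity.

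The set of pairs $(P,\bx)$ with $\|P\|=1$ and $\bx$ an alternant of $P$ is compact. Indeed, neighbouring components cannot merge in a limit, because $\widetilde P$ takes the values $1$ and $-1$ at them. The set $G$ is a continuous image of this set.
\end{proof}

The second lemma is a form of the interlacing lemma of \cite{markov}, which is also the tool used by \cite{dms20}. We include a short proof.

\begin{lemma}\label{inter}
If $\bx\le\by$ and $\bx\ne\by$, then $\zeta_j(\bx)<\zeta_j(\by)$ for all $j$. For $\bt=(t_1,\dots,t_n)$ we have
\begin{equation}\label{chain}
\zeta_j(\bt^n)<\zeta_j(\bt^{n-1})<\dots<\zeta_j(\bt^1)<\zeta_{j+1}(\bt^n),
\end{equation}
where the last inequality is omitted if $j=n-k$.
\end{lemma}

\begin{proof}
First suppose that $\Omega_{\bx}(t)=(t-u)R(t)$ and $\Omega_{\by}(t)=(t-v)R(t)$ with $u<v$. The polynomial $H=R^{(k-1)}$ has degree $n-k$ and simple real zeros, and $\Omega_{\bx}^{(k)}=(t-u)H'+kH$. So the $\zeta_j(\bx)$ are the solutions of $\psi(t)=u$, where $\psi(t)=t+kH(t)/H'(t)$, and the $\zeta_j(\by)$ are those of $\psi(t)=v$. The function $H'/H$ decreases between its poles. Hence $\psi$ increases strictly from $-\infty$ to $\infty$ on each of the $n-k$ intervals into which the zeros of $H'$ divide $\R$. It follows that $\zeta_j(\bx)<\zeta_j(\by)<\zeta_{j+1}(\bx)$.

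Applied to the pairs $\bt^{i},\bt^{l}$ with $i>l$, this gives \eqref{chain}. For the first assertion, pass from $\bx$ to $\by$ through the vectors
\begin{equation}\label{mixed}
(x_1,\dots,x_l,y_{l+1},\dots,y_{n-1}),\qquad l=n-1,\dots,0,
\end{equation}
changing at most one component in each step.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}]
We first show that (a) or (b) occurs for each $z\in B_j$. Let $I_-$ be the set of those $\alpha$ for which $Z_\alpha$ has an alternant with $\zeta_j\le z$, and define $I_+$ likewise with $\zeta_j\ge z$. These sets cover $[-1,1]$, and they are closed because $G$ is compact. The polynomials $Z_{-1}=-S$ and $Z_1=S$ have the alternants $\bs^n$ and $\bs^1$, so $-1\in I_-$ and $1\in I_+$. Hence some $\alpha$ lies in both sets, and $Z_\alpha$ has alternants $\bx,\by$ with $\zeta_j(\bx)\le z\le\zeta_j(\by)$.

The componentwise minimum and maximum of $\bx$ and $\by$ are again alternants of $Z_\alpha$. By Lemma \ref{inter} we may therefore assume $\bx\le\by$. Then all vectors \eqref{mixed} are alternants of $Z_\alpha$. Either $\zeta_j$ equals $z$ at one of them, or $z$ lies strictly between the values at two consecutive ones. These are the cases (a) and (b).

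To prove optimality we use Theorem \ref{elf}. For any $\bt=(t_1,\dots,t_n)$, differentiating $f=\sum_i\bar L_if(t_i)$ gives the unique representation
\begin{equation}\label{rep}
f^{(k)}(z)=\sum_{i=1}^n\beta_if(t_i),\qquad\beta_i=\bar L_i^{(k)}(z)=\frac{\Omega_{\bt^i}^{(k)}(z)}{\Omega_{\bt^i}(t_i)} .
\end{equation}
The denominator has the sign $(-1)^{n-i}\sign(t_i)$. Let $\kappa_i$ be the number of zeros of $\Omega^{(k)}_{\bt^i}$ which exceed $z$. If $\beta_i\neq0$, $\|P\|=1$ and $t_i$ is an extremal point of $P$, then
\begin{equation}\label{sgn}
\sign\big(\beta_iP(t_i)\big)=(-1)^{\kappa_i}(-1)^{n-i}\widetilde P(t_i).
\end{equation}
We must show that $\beta_i\ne0$ at the support points and that \eqref{sgn} does not depend on $i$.

In case (1) take $\bt=\bs$ and $P=S$. By \eqref{chain}, the $j$th zero of every $\Omega_{\bs^i}^{(k)}$ lies in $B_j$. So no $\beta_i$ vanishes and all $\kappa_i$ are equal, and the claim follows from \eqref{cheb}.

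In case (2b) take $P=Z_\alpha$, and let $l$ be the component in which $\bx$ and $\by$ differ. Then $x_l<y_l$, so that $\bx=\bt^{l+1}$ and $\by=\bt^l$. By \eqref{chain} no $\beta_i$ vanishes, $\kappa_i=n-k-j+1$ for $i\le l$, and $\kappa_i=n-k-j$ for $i>l$. The factor $(-1)^{n-i}\widetilde P(t_i)$ equals $-1$ for $i\le l$ and $1$ for $i>l$. The two changes of sign cancel.

In case (2a), every $Q\in\PP$ satisfies $Q=\sum_{i=1}^{n-1}Q(x_i)\bar L_i+\ell(Q)\Omega_{\bx}$, where the $\bar L_i$ belong to the $n-1$ nodes $\bx$. Since $\Omega_{\bx}^{(k)}(z)=0$, we obtain
$$f^{(k)}(z)=\sum_{i=1}^{n-1}\bar L_i^{(k)}(z)f(x_i).$$
Append to $\bx$ any real number $t_n>\max(0,x_{n-1})$, and for the moment call the extended vector $\bt$. By uniqueness, the last display is \eqref{rep} with $\beta_n=0$. As $z=\zeta_j(\bt^n)$, \eqref{chain} shows that $\beta_i\ne0$ and $\kappa_i=n-k-j+1$ for all $i<n$. For these $i$ and $P=Z_\alpha$ we have $(-1)^{n-i}\widetilde P(t_i)=-1$, which completes the proof.
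\end{proof}

\begin{corollary}\label{uni}
Let $\X=[b,a]$ with $b<a$, let $\lambda\equiv1$, and let $T_n$ be the Chebyshev polynomial of the first kind. For each $k$, the optimal design is unique for all $z\in\R$ if and only if $T_n\big(\frac{a+b}{a-b}\big)\ne0$.
\end{corollary}

\begin{proof}
Put $T(x)=T_n\big(\frac{2x-a-b}{a-b}\big)$, so that the condition reads $T\notin\PP$. Suppose that $P\in\PP$ has norm $1$ and more than $n$ extremal points. Then these are the two endpoints and all $n-1$ critical points of $P$. Since $P$ is strictly monotone between them, it alternates at $n+1$ points, and so $P=\pm T$.

Hence, if $T\notin\PP$, the polynomial in Theorem \ref{elf} has at most $n$ extremal points. The corresponding vectors $f(t_i)$ are linearly independent, so the $\beta_i$ and the design are unique. If $T\in\PP$, then $S=T$, and \eqref{cheb} holds after deleting either of the two extremal points of $T$ next to $0$. For large $z$, Theorem \ref{main}(1) gives two optimal designs with different supports.
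\end{proof}

\section{Explicit optimal designs on the interval $[0,a]$}\label{sec4}

From now on $\X=[0,a]$ and $\lambda\equiv1$. As in \cite{dms20},
\begin{equation}\label{Sn}
S(x)=T_n\Big(\frac xa\big(1+\cos\tfrac{\pi}{2n}\big)-\cos\tfrac{\pi}{2n}\Big),\qquad
s_i=a\,\frac{\cos\frac{(n-i)\pi}{n}+\cos\frac\pi{2n}}{1+\cos\frac\pi{2n}} .
\end{equation}
Let $\delta=\pi/n$ and $\rho=e^{\mathrm i\delta}$. For $-1<q<1$ define the theta function $\Theta$ and the quotient $U$ by
$$\Theta(w)=(1-w)\prod_{m\ge1}(1-q^mw)(1-q^m/w),\qquad U(w)=\frac{\Theta(w)^2}{\Theta(\rho w)\Theta(\bar\rho w)} .$$
For real $w$ with $|q|\le|w|\le1$ put
$$\varphi(w)=2n\Big(\sum_{m\ge0}\gamma(q^mw)-\sum_{m\ge1}\gamma(q^m/w)\Big),\qquad\gamma(v)=\arctan\frac{v\sin\delta}{1-v\cos\delta}.$$
If $q=0$, all factors and terms with $m\ge1$ are omitted. Let $J_q=[\sqrt q,1]$ for $q\ge0$ and $J_q=[|q|,1]$ for $q<0$. For $n\ge3$ let $q_0$ be the largest $q<0$ with $\min_{J_q}\varphi=\pi/2$. For $q_0\le q<1$ we define the following numbers, which depend on $q$:
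\begin{itemize}
\item $u_\nu=U(w)$ for $\frac12\le\nu\le n-1$, where $w$ is the largest solution of $\varphi(w)=\nu\pi$ in $J_q$;
\item $u_0=U(\sqrt q)$, if $q\ge0$;
\item $u^*=U(w)$, where $w$ is the smallest solution of $\varphi(w)=\pi/2$ in $J_q$, if $q<0$.
\end{itemize}
Lemma \ref{theta} shows that all these quantities exist.

\begin{theorem}\label{explicit}
Let $\Gamma$ be the set of vectors $\bx=(x_1,\dots,x_{n-1})$ consisting of $(s_2,\dots,s_n)$ and the following families, of which only (I) is present if $n=2$:
\begin{align*}
&\text{\rm(I)}&x_i&=\mu s_i,&&1\le\mu\le a/s_{n-1};\\
&\text{\rm(II)}&x_i&=a\,\frac{u_{n-1-i}-u_{n-3/2}}{u_0-u_{n-3/2}},&&0\le q<1;\\
&\text{\rm(III)}&x_i&=a\,\frac{\cos\frac{(n-1-i)\pi}{n-1}+\cos\frac\pi{2n-2}}{1+\cos\frac\pi{2n-2}};\\
&\text{\rm(IV)}&x_i&=a\,(1-u_i/u_{1/2}),&&q_0\le q<1;\\
&\text{\rm(V)}&x_i&=a\,(1-u_i/u^*),&&q_0\le q<0.
\end{align*}
For every $z\in\R$ and $1\le k\le n-1$ the optimal design on $[0,a]$ is unique. If $z$ lies in none of the gaps \eqref{gaps}, it is the $n$-point design $\xi_{\bs}(z)$. If $z\in B_j$, exactly one $\bx\in\Gamma$ satisfies
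$$\zeta_j(\bx)=z,$$
and the optimal design is the $(n-1)$-point design $\xi_{\bx}(z)$. As $z$ increases through $B_j$, the support point $x_i$ moves continuously and monotonically from $s_i$ to $s_{i+1}$.
\end{theorem}

For $k=1$, the fact that $\xi_{\bs}(z)$ is the optimal design, with all $n$ support points, exactly for $z$ outside the gaps is the theorem of \cite{dms20}. Note that $\Gamma$ does not depend on $j$ or $k$. In family (I) the equation $\zeta_j(\bx)=z$ is solved by $\mu=z/\zeta_j(\bs^n)$, so the solution is elementary on an initial segment of every gap.

The next lemma uses the classical theta function construction of Zolotarev polynomials [see \cite{akhiezer} and \cite{lebedev}]. Negative values of $q$ correspond to complex conjugate branch points. Since we need to follow the zeros as $q$ varies, we give the details.

\begin{lemma}\label{theta}
Let $n\ge3$.
\begin{itemize}
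\item[(1)] For $-1<q<1$, the function $U$ is strictly decreasing on $J_q$ and $U(1)=0$. There is a real polynomial $F_q$ of exact degree $n$, continuous in $q$, such that
\begin{equation}\label{F}
F_q(U(w))=\cos\varphi(w)\qquad(w\text{ real},\ |q|\le|w|\le1).
\end{equation}
Moreover $F_0(u)=-T_n(2u\cos^2\frac\delta2-1)$.
\item[(2)] For $0\le q<1$, the zeros of $F_q$ are $u_{n-3/2}<u_{n-5/2}<\dots<u_{1/2}$, which lie in $(0,u_0)$, and one zero in $[1,\infty)$. The number $u_0\le1$ is continuous in $q$, equals $1$ at $q=0$, and tends to $0$ as $q\to1$.
\item[(3)] The number $q_0$ exists and lies in $(-\frac14,0)$. For $q_0\le q<0$, the zeros of $F_q$, with multiplicities, are $u_{n-3/2}<\dots<u_{1/2}\le u^*$.
\end{itemize}
\end{lemma}

\begin{proof}
(1) For real $w$ we have
\begin{equation}\label{prod}
U(w)=\prod_v\frac{(1-v)^2}{(1-v)^2+2v(1-\cos\delta)},
\end{equation}
where $v$ runs through $q^mw$ $(m\ge0)$ and $q^m/w$ $(m\ge1)$. Thus $U\ge0$ and $U(1)=0$. Put $W(w)=(\Theta(\bar\rho w)/\Theta(\rho w))^n$. Since $\gamma(v)=\arg(1-\bar\rho v)$, we have $W=e^{\mathrm i\varphi}$ wherever $\varphi$ is defined.

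Let $q\ne0$. The identities $\Theta(qw)=\Theta(1/w)=-\Theta(w)/w$ and $\rho^{2n}=1$ give
$$U(qw)=U(1/w)=U(w),\qquad W(qw)=W(w),\qquad W(1/w)=1/W(w).$$
So $U$ and $W$ are meromorphic on the torus $(\mathbb C\setminus\{0\})/q^{\mathbb Z}$. There $U$ has only the two simple poles $\rho$ and $\bar\rho$. It therefore has degree two, and its fibres are the pairs $\{w,1/w\}$. The function $(W+1/W)/2$ is constant on these fibres, so it is a rational function $F_q$ of $U$. Its only poles are $\rho$ and $\bar\rho$, both of order $n$. Hence $F_q$ is a polynomial of exact degree $n$. It satisfies \eqref{F} and is therefore real.

Let $w_q$ be the left endpoint of $J_q$. The positive elements of $q^{\mathbb Z}$ are the powers of $w_q^2$. If $w\ne w'$ are interior points of $J_q$, neither $ww'$ nor $w/w'$ is such a power, so $U(w)\ne U(w')$. Thus $U$ is strictly decreasing on $J_q$.

For $q=0$, monotonicity is clear from \eqref{prod}. Taking the real part of $e^{\mathrm i\delta/2}(1-\bar\rho w)$ gives $\cos^2(\gamma(w)+\frac\delta2)=U(w)\cos^2\frac\delta2$, and the formula for $F_0$ follows. Finally, $U$ and $\varphi$ are continuous in $q$ at any $n+1$ fixed points $w<1$ close to $1$. Interpolation in \eqref{F} shows that $F_q$ is continuous in $q$.

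(2) The sums defining $\varphi$ telescope at the following points:
$$\varphi(1)=(n-1)\pi,\quad\varphi(-1)=-\pi,\quad\varphi(\pm\sqrt q)=0\ \ (q\ge0),\quad\varphi(|q|)=\pi\ \ (q<0).$$
For $q\ge0$, the intermediate value theorem and (1) show that the $u_\nu$ exist and decrease strictly in $\nu$, with $u_{n-1}=0$. By \eqref{F}, $F_q(u_\nu)=\cos\nu\pi$, which gives $n-1$ zeros in $(0,u_0)$. There is also a $w\in(-1,-\sqrt q)$ with $\varphi(w)=-\pi/2$. The factors in \eqref{prod} are at least $1$ for $v\le0$, so the corresponding zero $U(w)$ is at least $1$. They are at most $1$ for $v\ge0$, so
$$u_0\le\frac{(1-\sqrt q)^2}{(1-\sqrt q)^2+2\sqrt q(1-\cos\delta)} .$$
This bound and \eqref{prod} give the assertions on $u_0$.

(3) The minimum of $\varphi$ over $J_q$ is continuous in $q\in(-1,0)$. For fixed small $w>0$ we have $\varphi(w)\to2n\gamma(w)<\pi/2$ as $q\to0$. So the minimum is less than $\pi/2$ for $q$ near $0$.

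Next, $\gamma'(v)=\sin\delta/(1-2v\cos\delta+v^2)$ and $\cos\delta\ge\frac12$. For $0\le v\le1$ this yields
$$v\le\frac{\gamma(v)}{\sin\delta}\le\frac v{1-v},\qquad\frac v{1+v}\le\frac{-\gamma(-v)}{\sin\delta}\le v,$$
and therefore
$$\gamma(v)+\gamma(-v/4)\ge\tfrac34v\sin\delta,\qquad-\gamma(-v)-\gamma(v/4)\ge\tfrac16v\sin\delta .$$
Take $q=-\frac14$ and $w\in J_q$. Group the terms of both sums in $\varphi$ in consecutive pairs. All pairs contribute positive amounts, and keeping only the first pair of each sum gives
$$\varphi(w)\ge2n\sin\frac\pi n\,\Big(\frac{3w}4+\frac1{24w}\Big)\ge\frac{3\sqrt3}{\sqrt8}>\frac\pi2 .$$
Hence $q_0\in(-\frac14,0)$ exists, and $\min_{J_q}\varphi\le\pi/2$ for $q_0\le q<0$. For such $q$ the numbers $u_\nu$ exist and are ordered as before, and $u^*\ge u_{1/2}$ exists. If $u^*>u_{1/2}$, we have found $n$ distinct zeros. Otherwise $\varphi=\pi/2$ has only one solution in $J_q$. Since $\varphi>\pi/2$ at both endpoints, $F_q$ then does not change sign at $u^*$, and this zero is double.
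\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{explicit}]
Uniqueness follows from Corollary \ref{uni}, because $T_n(1)=1$. The case of $z$ outside the gaps is Theorem \ref{main}(1).

Suppose that $P\in\PP$ has norm $1$ and at least $n$ extremal points. As $0$ is not extremal, these are the point $a$ and all $n-1$ critical points of $P$. So $P$ alternates at them, and $P=\pm S$. Consequently $Z_\alpha$ has exactly $n-1$ extremal points for $|\alpha|<1$. The only alternants of $-S$ and $S$ are $\bs^n$ and $\bs^1$. Hence every $Z_\alpha$ has exactly one alternant $\bx(\alpha)$.

By Lemma \ref{zol}, the map $\alpha\mapsto\bx(\alpha)$ is nondecreasing and has a compact graph, so it is continuous. Its range $\Gamma'$ is a totally ordered curve from $\bs^n$ to $\bs^1$. By Lemma \ref{inter}, $\zeta_j$ is an increasing homeomorphism of $\Gamma'$ onto $B_j$. In view of Theorem \ref{main}(2a), it remains to show that $\Gamma'=\Gamma$. For $n=2$ both sets equal $[s_1,a]$.

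For $n\ge3$ we associate the following polynomials with the five families:
\begin{align*}
&\text{(I)}&P(x)&=-S(x/\mu),\\
&\text{(II)}&P(x)&=F_q\big(u_{n-3/2}+(u_0-u_{n-3/2})x/a\big),\\
&\text{(III)}&P(x)&=\text{the polynomial in \eqref{Sn} with $n-1$ in place of $n$},\\
&\text{(IV)}&P(x)&=(-1)^{n-1}F_q\big(u_{1/2}(1-x/a)\big),\\
&\text{(V)}&P(x)&=(-1)^{n-1}F_q\big(u^*(1-x/a)\big).
\end{align*}
By Lemma \ref{theta}, $|F_q|\le1$ on the interval $U(J_q)$, $F_q(u_\nu)=\cos\nu\pi$ and $F_q(u^*)=0$. So in every case $P(0)=0$, $\|P\|=1$ and $P(x_i)=(-1)^{n-1-i}$ at the points listed in the theorem. By Lemma \ref{zol}, $P=Z_\alpha$ with $\alpha=\ell(P)/\ell(S)$, and hence $\Gamma\subset\Gamma'$.

We now check that every $\alpha\in[-1,1)$ occurs. The ordered zeros of $F_q$ are continuous in $q\in[q_0,1)$, so $P$ is continuous in its parameter within each family. In (II) and (IV) with $q\ge0$, the zero of $F_q$ in $[1,\infty)$ gives a zero $x^*$ of $P$ with $|x^*|\ge a(1-u_0)/u_0$. This tends to infinity as $q\to1$. Then $P(x)/(x-x^*)\to0$ uniformly on $[0,a]$, and so $\alpha\to0$.

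Family (I) starts at $P=-S$, where $\alpha=-1$. Its last member coincides with (II) at $q=0$: both are $-T_n$ composed with the affine map that sends $0$ to $-\cos\frac\pi{2n}$ and $a$ to $\cos\frac\pi n$. Hence (I) and (II) cover $[-1,0)$. The polynomial (III) has $\alpha=0$. In (V), $u^*$ tends to the largest zero of $F_0$ as $q\to0$, so that $P\to S$ and $\alpha\to1$.

It remains to join (V) to (IV). At $q=q_0$ we have $\varphi\ge\pi/2$ on $J_q$, so $F_q$ does not change sign at $u_{1/2}$. This zero is therefore double, and Lemma \ref{theta}(3) gives $u^*=u_{1/2}$. Thus (IV) and (V) coincide at $q_0$, and together they cover $(0,1)$. Since $\bx(1)=(s_2,\dots,s_n)$, we conclude that $\Gamma'=\Gamma$.
\end{proof}

The next result measures the size of the gaps and the cost of using the Chebyshev points in them. Its first part is the analogue of a formula of \cite{gusev} for unrestricted polynomials.

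\begin{corollary}\label{size}
(1) The gaps lie in $(0,a)$ and have total length $(1-k/n)(a-s_1)$. Thus the support is $\{s_1,\dots,s_n\}$ only for a fraction $k/n+O(n^{-2})$ of the points $z\in[0,a]$.

(2) Let $k=1$ and let $K\subset(0,a)$ be compact. There is a constant $C$, independent of $n$, such that for $z\in K$ every design on $\{s_1,\dots,s_n\}$ has efficiency at most $C/(S(z)\log n)^2$. In particular, the best efficiency on these points tends to $0$ in Lebesgue measure on $[0,a]$ as $n\to\infty$.
\end{corollary}

\begin{proof}
(1) The gaps lie in $(0,a)$ by Rolle's theorem and are disjoint by \eqref{chain}. Comparing coefficients gives $\sum_j\zeta_j(\bx)=(1-k/n)\sum_ix_i$. Apply this to $\bs^1$ and $\bs^n$, and note that $s_1=O(n^{-2})$.

(2) We may assume that $n$ is large. Fix a compact interval $K'\subset(0,a)$ containing $K$ in its interior, and put $\Pi(x)=x(x-a)S'(x)$. On $K'$ we have $S'=O(n)$ and $S''=O(n^2)$. So $\Pi=O(n)$, and the equation $(y^2-1)T_n''+yT_n'=n^2T_n$ gives $\Pi'=n^2S+O(n)$. Since $\bar L_i(x)=\Pi(x)/(\Pi'(s_i)(x-s_i))$, it follows that
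$$|\bar L_i'(z)|\ge\frac{|S(z)|}{2|z-s_i|}-\frac{C_1}{n(z-s_i)^2}\qquad(z\in K,\ s_i\in K',\ s_i\ne z).$$
Here and below the constants are positive and independent of $n$ and $z$. The spacing of the $s_i$ in $K'$ is of exact order $1/n$. Summing over those with $|z-s_i|\ge1/n$, we get
$$h_{\bs}:=\sum_{i=1}^n|\bar L_i'(z)|\ge C_2|S(z)|\,n\log n-C_3n .$$
By \eqref{cs} and \eqref{rep}, every design on the points $s_i$ has $\Phi\ge h_{\bs}^2$. By Theorem \ref{main} and Bernstein's inequality, $h:=(\min\Phi)^{1/2}\le n/\sqrt{z(a-z)}$. Hence $h_{\bs}/h\ge C_4|S(z)|\log n-C_5$. As also $h_{\bs}/h\ge1$, we obtain $(1+C_5)h_{\bs}/h\ge C_4|S(z)|\log n$, which is the stated bound. The last assertion follows because the measure of $\{z\in[0,a]:|S(z)|\le(\log n)^{-1/2}\}$ tends to zero.
\end{proof}

\begin{example}
We apply Theorem \ref{explicit} to the slope ($k=1$) on $[0,1]$.

For $n=2$ the only gap is $B_1=[(\sqrt2-1)/2,\,1/2]$. For $z\in B_1$ the optimal design takes all observations at the point $2z$.

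For $n=3$ we have $s_1=3\sqrt3-5$ and $s_2=\sqrt3-1$, and the gaps are $B_1\approx[0.0906,0.2785]$ and $B_2\approx[0.5282,0.8762]$. Let $z_j$ be the left endpoint of $B_j$. For $z\in B_j$ the optimal design has the support
$$\Big\{\frac{zs_1}{z_j},\frac{zs_2}{z_j}\Big\}\quad\text{if } z\le\frac{z_j}{s_2},\qquad\qquad
\Big\{\frac{z(3z-2)}{2z-1},\,1\Big\}\quad\text{if } z\ge\frac{z_j}{s_2}.$$
The second formula follows from $\Omega_{\bx}'(z)=0$, because $x_{n-1}=a$ outside family (I). The switching points $z_j/s_2$ are approximately $0.1238$ and $0.7215$.

For $n=4$ consider the midpoint $z=1/2$. It lies in $B_2\approx[0.32,0.64]$, beyond the end of family (I) at about $0.37$. So $x_3=1$, and $\Omega_{\bx}'(1/2)=0$ means $x_1+x_2=1$. With $d=x_2-x_1$ we find $\sum_i|\bar L_i'(1/2)|=(2+d^3)/(d-d^3)$. This is minimal for $d^3+3d^2=1$, that is, for $d=2\cos\frac{2\pi}9-1$. The optimal design is
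$$\begin{pmatrix}1-\cos\frac{2\pi}9&\cos\frac{2\pi}9&1\\[3pt]\frac1{2+d^3}&\frac1{2+d^3}&\frac{d^3}{2+d^3}\end{pmatrix}
\approx\begin{pmatrix}0.234&0.766&1\\0.465&0.465&0.070\end{pmatrix},$$
with $\Phi\approx31.8$. The best design on the four Chebyshev points has $\Phi\approx52.4$, so its efficiency is about $61\%$.

Case (2b) of Theorem \ref{main} does not occur on $[0,a]$ with $\lambda\equiv1$, but it is needed in general. For $n=2$ and $\X=[-1,1]$, the polynomial $Z_0(x)=x$ has the two alternants $-1$ and $1$, and (2b) holds for all $|z|<1/2$.
\end{example}

\end{document}
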